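# A Moving Sensor Can Destroy the Screening Effect: Lower Bounds for High-Dimensional Spatio-Temporal Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable spatio-temporal filters compress the filtering covariance matrix, usually by appealing to the screening effect. We show that such compression cannot be accurate for all observation designs, even for a random walk with Matérn increments observed by a single moving sensor. For every smoothness and dimension, we construct a design on a grid of $n$ locations under which $n/\mathrm{polylog}(n)$ pairs of locations become almost perfectly correlated, while different pairs are almost uncorrelated. Nearest-neighbor, hierarchical, and low-rank filters then have Kullback–Leibler (KL) error at least $n/\mathrm{polylog}(n)$, even with nearly linear conditioning-set sizes. We also show that every Gaussian filter that stores $M\ge n$ bits has worst-case KL error at least $n^2/(M\,\mathrm{polylog}(n))$, for $M$ up to nearly $n^2$. Bounded error thus requires the storage of the dense Kalman filter, up to logarithmic factors. The proofs use the timing of the observations to build a circuit that stores, adds, and amplifies past innovations without revealing them.

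## 1 Introduction

The Kalman filter (Kalman, 1960) for a Gaussian field at $n$ locations carries a dense $n\times n$ covariance matrix from one time point to the next. Methods for large $n$ replace this matrix by a low-rank matrix (Cressie et al., 2010), a localized ensemble (Houtekamer and Zhang, 2016), or a multi-resolution or hierarchical Vecchia (HV) factor (Jurek and Katzfuss, 2021, 2022). The nearest-neighbor Vecchia (NNV) filter of Nag and Katzfuss (2026) propagates a sparse covariance factor with local multi-resolution columns, and it is very close to the exact filter in their experiments.

For data collected at one time point, compression has a firm basis. If the prior covariance is the Green's function of a suitable elliptic operator, then $O(\log^d(n/\epsilon))$ neighbors per location give KL error $\epsilon$ (Schäfer et al., 2021; see also Kang et al., 2024). This accuracy passes to the posterior covariance, whichever locations are observed (Nag and Katzfuss, 2026, Remark 1).

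Much less is known about filtering. Cheng et al. (2026) prove spatial decay of the Kalman covariance for weakly coupled systems. On the negative side, low-rank approximations can be poor already for spatial data (Stein, 2014), screening fails for certain covariance functions (Stein, 2011), and conditioning can cause phase transitions in infinite-dimensional nonlinear filters (Rebeschini and van Handel, 2015). These results leave open whether the filtering distributions of a Matérn-driven model can always be compressed, by nearest neighbors or by any other means.

We show that they cannot. The evolution in our model is the identity, as is common for rapidly sampled data (Li et al., 2014), so the dynamics transport nothing. Nevertheless, the times at which locations are observed can create almost $n$ separate long-range correlations (Theorem 1). They can also encode almost $n^2$ bits in the filtering covariance (Theorem 2). We are not aware of an earlier bound of either kind for this model.

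The construction rests on the fact that a Matérn random walk drifts much faster at large spatial scales than at small ones. Large-scale drift between two observation times hides small-scale contrasts, but it cancels between simultaneous observations. Alternating the two effects reveals a chosen linear relation among several contrasts and almost nothing else about them. The resulting circuit resembles a switched-capacitor voltage multiplier. The memory bound also uses a standard volume argument for polynomial maps (cf. Yomdin and Comte, 2004).

Section 2 states the theorems and describes the construction. Section 3 gives the consequences for filtering, and Section 4 concludes. All proofs are in Section S1 of the Supplementary Material, which follows the references.

## 2 Methodology

### 2.1 Model and Overview

The locations form the grid $\{h,2h,\dots,1\}^d$ with $h=n^{-1/d}$. Let $\kappa$ be a Matérn covariance function with variance one, any range, and smoothness $\nu>0$, and let $\mathbf Q$ be its covariance matrix on the grid. We consider

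$$
\mathbf x_t=\mathbf x_{t-1}+\mathbf w_t,\quad \mathbf w_t\sim\mathcal N(\mathbf 0,\mathbf Q),\qquad y_{t,i}\mid\mathbf x_t\sim\mathcal N(x_{t,i},\tau^2),\quad i\in\mathcal O_t, \tag{1}
$$

for $t=1,\dots,T$, with $\mathbf x_0=\mathbf 0$, fixed $\tau>0$, and independent innovations and errors. For $d=2$ and $\nu=1/2$, this is the Gaussian simulation model of Nag and Katzfuss (2026) without advection and diffusion.

The sequence $(\mathcal O_t)$ is the *design*. It determines the filtering covariance $\boldsymbol\Sigma_T$. A *single-sensor design* has $|\mathcal O_t|\le1$ for all $t$. The hyperplane $s_1=1/2$ divides the grid into a left and a right half. Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants that depend only on $d$, $\kappa$, and $\tau$ and may change from line to line.

**Theorem 1** (Loss of screening). *Let $n^{-c}\le\epsilon\le1/10$. There are an even number $N\ge n(\epsilon/\log n)^C$ and $N$ marked locations in each half with the following property. Pair the left and right marked locations arbitrarily, and let $\mathbf x_L$ and $\mathbf x_R$ list their values at time $T$ in matching order. Then there are a single-sensor design with $T\le n^C$ and $\mathcal O_T=\emptyset$, and a scale $\sigma^2\ge\tau^2/\epsilon$, such that*

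$$
\left\|\sigma^{-2}\operatorname{Cov}\left(\begin{pmatrix}\mathbf x_L\\ \mathbf x_R\end{pmatrix}\,\middle|\,\mathbf y_{1:T}\right)-\begin{pmatrix}\mathbf I&\mathbf I\\ \mathbf I&\mathbf I\end{pmatrix}\right\|_2\le\epsilon .
$$

**Theorem 2** (Memory versus accuracy). *There is a horizon $T\le n^C$ with the following property. Let $n\le M\le n^2/\log^Cn$, and let $\mathcal F$ be any set of at most $2^M$ covariance matrices. Then there is a single-sensor design whose filtering distribution $P$ at time $T$ satisfies*

$$
\min\{\mathrm{KL}(P\|\widehat P),\ \mathrm{KL}(\widehat P\|P)\}\ \ge\ \frac{n^2}{M\log^Cn}
$$

*for every Gaussian distribution $\widehat P$ with covariance in $\mathcal F$.*

The design has three stages. Stage 1 writes a short increment of the field into local contrasts in two distant cells. Stage 2 repeatedly adds and doubles the stored values, so that they stay ahead of the accumulating noise. Stage 3 turns the final contrast in each cell into a point value.

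We first work in an *idealized model* with exact observations of a continuous-time Gaussian field with $\operatorname{Cov}(x_t(\mathbf s),x_{t'}(\mathbf s'))=\min(t,t')\kappa(\mathbf s,\mathbf s')$. Section 2.5 returns to (1).

### 2.2 Cells, Registers, and Time Blocks

Let $q=\lceil\nu+d/2\rceil$ and $\beta=\min(\nu,1)/2$. For a large constant $C_0$, let $R$ be the smallest multiple of $8q$ with $R\ge(C_0\log n/\epsilon)^{2/\beta}$, and set

$$
\eta=R^{-\beta/2},\qquad \ell=R^4h,\qquad \Theta=\eta^2h^{-2\nu},\qquad \Delta=\eta^{-2}\ell^{-2\nu}. \tag{2}
$$

If $\epsilon\ge n^{-c}$ with $c$ small, then $R\ell\to0$ and

$$
\eta\le\frac{\epsilon}{C_0\log n},\qquad \eta^{-4}\le\min(R,R^\nu),\qquad \eta^{-2}\le\Delta\le\frac{\Theta}{30}. \tag{3}
$$

**Cells.** In each half, we place $N=2^K$ disjoint cubes of side $\ell$, called *cells*. They are centered at grid points and lie in the ball of radius $1/R$ around the center of the domain. We can take $N\ge cn/R^{5d}\ge n(\epsilon/\log n)^C$. The *probe* $\mathbf s_0$ is a grid point in this ball outside all cells.

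**Registers and guards.** A cell with center $\mathbf c$ has $2R(K+1)$ *registers*. The $i$th has its *head* at $\mathbf s=\mathbf c+iRh\mathbf e_1$, and its *tail* consists of the next $q$ grid points in direction $\mathbf e_1$. For a function $f$, define

$$
a(f)=f(\mathbf s),\qquad b(f)=\sum_{j=1}^q(-1)^{j-1}\binom qj f(\mathbf s+jh\mathbf e_1),\qquad \alpha=a-b .
$$

Both $a$ and $b$ have weights that sum to one. The *content* of the register is the $q$th difference $\alpha(x_t)$. All registers lie within $\ell/R$ of $\mathbf c$. The cell also has $q$ *guards*, at $\mathbf c+(1/4+j/(8q))\ell\mathbf e_1$ for $j=1,\dots,q$.

**Blocks.** The *root block* is the time interval $[R8^K\Theta,\,t_*]$ with $t_*=(R+1)8^K\Theta$, and it has level $K$. A block of level $k\ge1$ has length $8^k\Theta$ and splits into eight equal children, numbered $0,\dots,7$ in chronological order. Blocks of level $0$ are called *slots*.

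Fix a power of two $m\le N$, and label the cells in each half by the strings in $\{0,1\}^K$. At level $k$, the cell with label $(i_1,\dots,i_K)$ selects the children $\{2i_k,2i_k+1\}$, except that a right cell selects $\{i_k,i_k+2\}$ if $2^k\le m$. The root is *active* for every cell, and so are the selected children of each of the cell's active blocks. Each cell reserves $R$ pairs of registers for each level and assigns them cyclically, in chronological order, to its active blocks of that level.

A slot is *live* if it is reached from the root through children numbered $0$ to $3$. Each of the $N^2$ live slots is active for exactly one left and one right cell. A left and a right cell are *linked* if their labels agree at all $k$ with $2^k>m$. There are $Nm$ linked pairs. Each shares $N/m$ slots, and other pairs share none.

Let $\mathbf A$ be the $2N\times N^2$ matrix with $A_{cj}=N^{-1/2}$ if slot $j$ is active for cell $c$, and $A_{cj}=0$ otherwise. Then $\mathbf A\mathbf A^\top$ has unit diagonal, entries $1/m$ at linked pairs, and zeros elsewhere. In particular, $\|\mathbf A\|_2^2=2$.

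### 2.3 The Three Stages

**Stage 1: Writing via delayed observations.** Let live slot $j$ start at time $t_j$. We observe the probe at $t_j$. In both cells for which the slot is active, we observe the tails of its two registers at $t_j$ and their heads at $t_j+1$. Up to observed quantities, each of these registers then approximately contains the *signal*

$$
\zeta_j=x_{t_j}(\mathbf s_0)-x_{t_j+1}(\mathbf s_0).
$$

The signals are independent standard normal variables.

**Stage 2: Adding via paired observations.** Consider an active block of level $k\ge1$ of a cell. Number the four registers of its two active children $1,\dots,4$, and let $0$ denote one of its own two registers. Then

$$
\alpha_0-\sum_{i=1}^4\alpha_i=(a_0-a_1)+(b_1-a_2)+(b_2-a_3)+(b_3-a_4)+(b_4-b_0). \tag{4}
$$

Call the five terms on the right $\gamma_1,\dots,\gamma_5$. For $i=1,\dots,5$, we observe the guards and the locations in $\gamma_i$ at time $t^{(i)}=t^{(0)}+i\,8^{k-1}\Delta$. Here $t^{(0)}$ is the midpoint of a *window*, which is child $4$ of the block for its first register and child $5$ for its second.

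We call these five rounds of observations a *gate*. The windows of a cell overlap neither each other nor any live slot. After the two gates, each register of the block approximately contains twice the sum of the values of the two children.

**Stage 3: Reading.** In each cell, we observe the tail of the first register of the root block at time $t_*$. The head of this register is the marked location of the cell.

### 2.4 Properties of the Design

Let $\mathbf y$ collect all these observations, and let $\boldsymbol\xi$ be $8^{-K/2}$ times the vector of values of $x_{t_*}$ at the marked locations.

**Proposition 1** (The signals are stored but not revealed).

*(a) $(1-CK\eta)\mathbf I\preceq\operatorname{Cov}(\boldsymbol\zeta\mid\mathbf y)\preceq\mathbf I$.*

*(b) Up to a linear function of $\mathbf y$, we have $\boldsymbol\xi=\mathbf A\boldsymbol\zeta+\mathbf e$, where $\|\operatorname{Cov}(\mathbf e)\|_2\le(CK\eta)^2$.*

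*(c) If $C_0$ is large enough, then*

$$
\|\operatorname{Cov}(\boldsymbol\xi\mid\mathbf y)-\mathbf A\mathbf A^\top\|_2\le\epsilon/2,\qquad \|\operatorname{Cov}(\boldsymbol\xi,\boldsymbol\zeta\mid\mathbf y)-\mathbf A\|_2\le\epsilon/2 .
$$

Part (b) holds because each level multiplies both the variance of the stored value and the elapsed time by eight. Every level therefore adds the same small relative error. Part (a) is more delicate, because every head and tail in use is observed, and most are used many times. Three kinds of drift protect the signals:

- A cell drifts as a whole between the five rounds of a gate.
- A register drifts as a whole between its gates.
- The content of a register is renewed during the long idle period between two assignments.

### 2.5 Discrete Time and Noisy Observations

**Proposition 2** (Transfer to the state-space model). *Consider idealized designs with at most $n^C$ observations at times in $[1,t_*]$, where $t_*\le n^C$. Suppose that distinct times, including $t_*$, differ by at least $n^{-4}$, and that no marked location is observed at $t_*$. Then there are $S\ge n$ and $T$, polynomially bounded in $n$ and common to all these designs, with the following property. Each design has a single-sensor counterpart in (1), with $\mathcal O_T=\emptyset$, whose filtering covariance at the marked locations lies between $(1-n^{-4})S$ and $(1+n^{-4})S$ times the idealized one.*

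*The same holds if $\mathbf x_t=\mathbf H_t\mathbf x_{t-1}+\mathbf w_t$ with $\|\mathbf H_t-\mathbf I\|_2\le1/(nT^2)$.*

Both theorems thus also hold under sufficiently weak advection, diffusion, or damping.

## 3 Consequences for Filtering

### 3.1 Nearest-Neighbor, Hierarchical, and Low-Rank Filters

The *cut rank* of a matrix is the rank of its block between the left and right halves of the grid. A covariance matrix $\boldsymbol\Sigma$ and its inverse $\mathbf W$ have the same cut rank, because $\boldsymbol\Sigma_{LR}=-\mathbf W_{LL}^{-1}\mathbf W_{LR}\boldsymbol\Sigma_{RR}$.

In a maximin ordering, let $r_i$ be the distance from location $i$ to the earlier locations. A *nearest-neighbor factor* with radius $\rho\ge1$ is an $n\times n$ matrix whose $i$th column is supported within distance $\rho r_i$ of location $i$. All three factors of NNV are of this form.

**Proposition 3** (Failure of filters with small cut rank). *Consider the design of Theorem 1, with filtering distribution $P$ at time $T$. Let $\widehat P$ be a Gaussian approximation, based on $\mathbf y_{1:T}$, whose covariance has cut rank at most $N/2$.*

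*(a) Both KL divergences between $P$ and $\widehat P$ are at least $\frac N4\log\frac1{3\epsilon}$.*

*(b) Suppose that the left marked locations are now observed at time $T$, and that $P$ and $\widehat P$ are updated by Bayes' rule. At the right marked locations, the root mean squared prediction error of $\widehat P$ is at least $(7\epsilon)^{-1/2}$ times that of $P$.*

*(c) If $\mathbf U$ is a nearest-neighbor factor with radius $\rho$, then $\mathbf U\mathbf U^\top$ has cut rank at most $C\rho\,n^{1-1/d}\log n$.*

With $\epsilon=1/10$, NNV has KL error at least $n/\log^Cn$ for every $\rho\le n^{1/d}/\log^Cn$, and hence for conditioning sets of nearly linear size. This holds however the nonzero entries are computed. With $\epsilon$ a small negative power of $n$, its relative prediction error grows polynomially in $n$ for every $\rho\le n^{1/(2d)}$.

Parts (a) and (b) also apply to a low-rank filter with at most $N/2$ knots. They apply to HV if its first split is at $s_1=1/2$ and it has at most $N/2$ knots at the coarsest level.

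### 3.2 Arbitrary Filters

A filter could try to escape Proposition 3 by adapting its structure to the design. Theorem 2 limits what this can achieve. If the reported covariance is determined by $M$ stored bits, including any ensemble members and random seeds, then it belongs to a set of size at most $2^M$. No restriction is placed on the computing time or on the reported mean.

A filter with quasilinear memory therefore has worst-case error at least $n/\mathrm{polylog}(n)$, and bounded error requires $n^2/\mathrm{polylog}(n)$ bits. The latter bound is sharp up to logarithmic factors. Indeed, $(\mathbf Q^{-1}+\tau^{-2}\mathbf I)^{-1}\preceq\boldsymbol\Sigma_T\preceq T\mathbf Q$, so the eigenvalues of $\boldsymbol\Sigma_T$ lie in $[n^{-C},n^C]$, and $O(\log n)$ bits per entry give vanishing error.

### 3.3 Fixed Networks

Long horizons alone do not cause these failures.

**Proposition 4** (Fixed networks reduce to spatial problems). *Let $\mathcal O_t$ be the same for all $t$, and let $\mathbf D^{-1}$ be the diagonal matrix of observation precisions. For $T\ge2$ and $0<\epsilon\le1/2$, there are $O(\log T\log(1/\epsilon))$ pairs of positive numbers $(\omega_i,\lambda_i)$ such that*

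$$
(1-\epsilon)\boldsymbol\Sigma_T\preceq\sum_i\omega_i(\lambda_i\mathbf Q^{-1}+\mathbf D^{-1})^{-1}\preceq(1+\epsilon)\boldsymbol\Sigma_T .
$$

Each term is a purely spatial posterior covariance. If $\mathbf Q^{-1}$ has an accurate nearest-neighbor factor, substituting it gives an accurate approximation of $\boldsymbol\Sigma_T$. Its cut rank is at most the number of terms times the bound in Proposition 3(c).

## 4 Conclusions

We have shown that the accuracy guarantees for spatial Vecchia approximations have no design-uniform counterpart in filtering. A single sensor observing a Matérn random walk can create nearly the maximal number of long-range correlations, and it can force any accurate Gaussian filter to store nearly a dense matrix.

These are asymptotic worst-case results. The designs are adversarial, the horizon is polynomial in $n$, and the logarithmic factors are large, so there is no conflict with the accuracy observed in short filtering experiments. The results show that a general guarantee for a scalable filter must restrict the design, the horizon, or the rate at which the dynamics forget. It remains open whether similar effects occur for random designs or satellite orbits, and whether the rate $n^2/M$ is attainable for intermediate $M$.

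# Supplementary Material

## S1 Proofs

We use two standard facts, with $p=\nu+d/2$.

First, the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ is the Sobolev space $H^p(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Cor. 10.13).

Second, let $|f|_B$ be the Sobolev–Slobodeckij seminorm of order $p$ on a cube $B$ of side $r$, and let $|\cdot|_{C^\beta(B)}$ be the Hölder seminorm. For each $f\in\mathcal H$, there is a polynomial $g$ of degree less than $q$ with

$$
\sup_B|f-g|+r^\beta|f-g|_{C^\beta(B)}\le Cr^\nu|f|_B. \tag{S1}
$$

On the unit cube, this is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with the Sobolev embedding. The general case follows by scaling.

**Variances.** For a finite linear combination $\mu$ of point evaluations, let $\|\mu\|_*=\sup\{\mu(f):\|f\|_{\mathcal H}\le1\}$. Any finite linear combination of values of the idealized field can be written as $Z=\int\mu_t(dx_t)$ with piecewise constant $\mu_t$, and

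$$
\operatorname{Var}Z=\int\|\mu_t\|_*^2\,dt. \tag{S2}
$$

Let $u_t$ be a continuous, piecewise linear path in $\mathcal H$ with $u_0=0$ and energy $\mathcal E(u)=\int\|\dot u_t\|_{\mathcal H}^2dt$. Let $Z(u)$ be the value of $Z$ when $x$ is replaced by $u$. The Cauchy–Schwarz inequality gives $Z(u)^2\le\mathcal E(u)\operatorname{Var}Z$. If $u$ vanishes at all observed space-time points, applying this to $Z-\mathbb E(Z\mid\mathbf y)$ gives

$$
\operatorname{Var}(Z\mid\mathbf y)\ge Z(u)^2/\mathcal E(u). \tag{S3}
$$

**Bumps.** Fix a smooth function $\chi$ that equals one for $\|\mathbf s\|\le1/2$ and zero for $\|\mathbf s\|\ge1$. A *bump* of radius $r\le1$ is a translate of $\chi(\cdot/r)$. For nonoverlapping bumps $\chi_i$ of radius $r$, the function $\sum_iz_i\chi_i$ has squared $L^2$ norm at most $Cr^d\|\mathbf z\|^2$ and squared $H^q$ norm at most $Cr^{d-2q}\|\mathbf z\|^2$. Interpolation yields

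$$
\Big\|\sum_iz_i\chi_i\Big\|_{\mathcal H}^2\le Cr^{-2\nu}\|\mathbf z\|^2. \tag{S4}
$$

Testing against bumps of radius $h/2$ at all grid points shows that $\mathbf Q\succeq ch^{2\nu}\mathbf I$.

**Local functionals.** For $\mu$ supported in a cell $B$, let $[\mu]=\sup\{\mu(f):|f|_B\le1\}$. The cells are disjoint, so $\sum_B|f|_B^2\le C\|f\|_{\mathcal H}^2$. Hence, for one functional $\mu_c$ per cell,

$$
\Big\|\sum_c\mu_c\Big\|_*^2\le C\sum_c[\mu_c]^2. \tag{S5}
$$

Let $\mathcal If$ be the polynomial of degree less than $q$, on the line through the registers of a cell, that interpolates $f$ at the guards. For the terms in (4), put $\gamma_i^\circ(f)=\gamma_i(f-\mathcal If)$, and let $\delta$ denote evaluation at the probe. Then

$$
[\alpha]\le Ch^\nu,\qquad[\gamma_i^\circ]\le C\ell^\nu R^{-\beta},\qquad\|a-\delta\|_*\le CR^{-\beta}. \tag{S6}
$$

To see this, note that $\alpha$ and $\gamma_i^\circ$ annihilate polynomials of degree less than $q$. The first bound follows from (S1) on a cube of side $2qh$ containing the register.

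For the second, apply (S1) on the cell $B$. Both $f-g$ and $\mathcal I(f-g)$ have Hölder seminorm at most $C\ell^{\nu-\beta}|f|_B$ on the part of the line inside $B$. The weights of $\gamma_i$ are bounded and sum to zero, and its support has diameter at most $\ell/R$, which gives the bound.

The third bound follows from the embedding $\mathcal H\subset C^\beta$, because every head is within $2/R$ of the probe.

### Proof of Proposition 1

**Part (a).** The upper bound holds because $\operatorname{Cov}(\boldsymbol\zeta)=\mathbf I$. For the lower bound, fix $\mathbf z\in\mathbb R^{N^2}$. We construct a path $u=u^0+u^1+u^2+u^3$ that vanishes at all observed points and satisfies $\zeta_j(u)=z_j$.

We first give an amplitude $v$ to each assignment of a register to a block. For a register of slot $j$ with head $\mathbf s$, let $v=z_j\kappa(\mathbf s,\mathbf s_0)$. For the output of a gate, let $v_0=v_1+\dots+v_4$.

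Let $V_k$ be the sum of the squared amplitudes at level $k$ over all cells. Each live slot has four registers, so $V_0\le4\|\mathbf z\|^2$. Each amplitude enters two gates and $v_0^2\le4\sum_{i=1}^4v_i^2$, so $V_k\le8V_{k-1}$. Thus

$$
V_k\le4\cdot8^k\|\mathbf z\|^2. \tag{S7}
$$

*The signals.* Let $u^0_t=-\sum_jz_j\phi_j(t)\kappa(\cdot,\mathbf s_0)$. Here $\phi_j$ vanishes outside slot $j$, rises linearly to one on $[t_j,t_j+1]$, and falls linearly to zero on the rest of the slot. By (3),

$$
\mathcal E(u^0)=\Big(1+\frac1{\Theta-1}\Big)\|\mathbf z\|^2\le(1+2\eta^2)\|\mathbf z\|^2.
$$

*The heads.* The path $u^1$ consists of a bump of radius $h/2$ at each head. For each block to which the register is assigned, the coefficient of the bump equals the corresponding amplitude throughout the parent of that block, or throughout the block itself for the root. The coefficient starts at zero at time $0$, is linear between these intervals, and is constant after the last one.

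Successive assignments of a level-$k$ register are $R$ active blocks apart. Their parents are therefore separated by a time of at least $(R/2-1)8^{k+1}\Theta\ge R8^k\Theta$. The first interval also starts no earlier than $R8^k\Theta$. By (S4), (S7), (2), and (3),

$$
\mathcal E(u^1)\le Ch^{-2\nu}\sum_{k=0}^K\frac{V_k}{R8^k\Theta}\le\frac{CK\|\mathbf z\|^2}{R\eta^2}\le CK\eta^2\|\mathbf z\|^2.
$$

*The registers.* For each gate, define offsets $o_0=o_4=0$ and $o_i=v_{i+1}+\dots+v_4$ for $i=1,2,3$. The path $u^2$ has a bump of radius $Rh/2$ at the head of register $i$. This bump equals one on that register and zero on all others. Its coefficient is $o_i$ on the middle third of the window, linear on the outer thirds, and zero at the ends of the window.

At the five observation times, $u^1+u^2$ equals $o_i+v_i$ at the head of register $i$ and $o_i$ on its tail. It is therefore constant on the locations of each of $\gamma_1,\dots,\gamma_5$, with respective values

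$$
v_0,\quad o_1,\quad o_2,\quad o_3,\quad0. \tag{S8}
$$

Moreover,

$$
\mathcal E(u^2)\le C(Rh)^{-2\nu}\sum_{k=1}^K\frac{V_{k-1}}{8^{k-1}\Theta}\le\frac{CK\|\mathbf z\|^2}{R^{2\nu}\eta^2}\le CK\eta^2\|\mathbf z\|^2.
$$

*The cells.* For each gate, $u^3$ has a bump of radius $\ell/4$ at the center of the cell. This bump equals one on all registers of the cell and zero at its guards. Its coefficient vanishes outside $(t^{(0)},t^{(5)})$, equals minus the values (S8) at $t^{(1)},\dots,t^{(5)}$, and is linear in between. Then

$$
\mathcal E(u^3)\le C\ell^{-2\nu}\sum_{k=1}^K\frac{V_{k-1}}{8^{k-1}\Delta}\le CK\eta^2\|\mathbf z\|^2.
$$

We now check that $u$ vanishes at every observation.

- In Stage 1, $u^2=u^3=0$. At time $t_j$, $u^0=0$, and $u^1$ vanishes at the tails and the probe. At time $t_j+1$, $u^0$ and $u^1$ cancel at the observed heads.
- In Stage 2, $u^0=0$, and the cell runs no other gate. All bumps vanish at the guards, and $u^3$ cancels the values (S8).
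- In Stage 3, only $u^1$ is nonzero, and it vanishes on the tails.

All bumps vanish at the probe, so $\zeta_j(u)=z_j$. By the triangle inequality, $\mathcal E(u)^{1/2}\le(1+CK\eta)\|\mathbf z\|$. Now (S3) with $Z=\mathbf z^\top\boldsymbol\zeta$ proves (a).

**Part (b).** Write $\equiv$ for equality up to a linear function of $\mathbf y$. The *birth time* of an assigned register is $t_j$ if it belongs to slot $j$, and the time $t^{(1)}$ of the gate that writes it otherwise. Let $X$ denote its content at birth. For a register of slot $j$, Stage 1 gives

$$
X\equiv a(x_{t_j})\equiv\zeta_j-(a-\delta)(x_{t_j+1}-x_{t_j}). \tag{S9}
$$

In a gate, $\gamma_i(x_{t^{(i)}})$ is observed, and the guards are observed at all five times. Hence $\gamma_i(x_{t^{(1)}})\equiv-\gamma_i^\circ(x_{t^{(i)}}-x_{t^{(1)}})$. If input $i$ has birth time $\bar t_i$, then (4) gives

$$
X_0\equiv\sum_{i=1}^4X_i+\sum_{i=1}^4\alpha_i(x_{t^{(1)}}-x_{\bar t_i})-\sum_{i=1}^5\gamma_i^\circ(x_{t^{(i)}}-x_{t^{(1)}}). \tag{S10}
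$$

For the first register of the root, with birth time $\bar t$, Stage 3 gives

$$
a(x_{t_*})\equiv X+\alpha(x_{t_*}-x_{\bar t}). \tag{S11}
$$

Substitute (S10) repeatedly into (S11), and then use (S9). The two registers of an active level-$k$ block occur $2^{K-k}$ times in total. Each signal of the cell thus has coefficient $2^K=8^{K/2}N^{-1/2}$. This gives $\boldsymbol\xi\equiv\mathbf A\boldsymbol\zeta+\mathbf e$, where $8^{K/2}\mathbf e$ collects the remaining increments.

Fix a unit vector $\boldsymbol\theta\in\mathbb R^{2N}$. We split $8^{K/2}\boldsymbol\theta^\top\mathbf e$ into $O(K)$ terms, by level and by type, and bound their variances using (S2), (S5), and (S6). A cell has $2^{K-k}$ active blocks of level $k$, and the increments in (S10) take place inside the block.

The $\alpha$-terms of level $k$ last at most $8^k\Theta$ per block. Their sum has variance at most

$$
C\,2^{K-k}\,4^{K-k}\,8^k\Theta\,h^{2\nu}=C8^K\eta^2 .
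$$

The increments in (S11) obey the same bound. The $\gamma^\circ$-terms of level $k$ last at most $8^k\Delta$ per block. Their sum has variance at most

$$
C\,2^{K-k}\,4^{K-k}\,8^k\Delta\,\ell^{2\nu}R^{-2\beta}=C8^K\eta^2 .
$$

Finally, each live slot involves only two cells, and each cell has $2^K$ active slots. The last terms in (S9) therefore contribute variance at most $C4^K2^KR^{-2\beta}\le C8^K\eta^2$.

Adding the standard deviations gives $\operatorname{Var}(\boldsymbol\theta^\top\mathbf e)\le(CK\eta)^2$.

**Part (c).** Conditioning does not increase covariance. By (b) and the Cauchy–Schwarz inequality, $\|\operatorname{Cov}(\mathbf e,\boldsymbol\zeta\mid\mathbf y)\|_2\le CK\eta$. Together with (a) and $\|\mathbf A\|_2^2=2$, this bounds both errors by $CK\eta$. The constant does not depend on $C_0$, and $K\le\log_2n$, so the claim follows from (3). ∎

### Proof of Proposition 2

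Let $\boldsymbol\Gamma$ be the joint covariance of the idealized observations and the marked values at $t_*$. It is a principal submatrix of $[\min(t,t')]\otimes\mathbf Q$, where $t$ and $t'$ range over the distinct times. The inverse of the first factor is tridiagonal with norm at most $4n^4$, and $\mathbf Q\succeq ch^{2\nu}\mathbf I$. Hence $\boldsymbol\Gamma\succeq n^{-C}\mathbf I$.

Sort the observations by time, and move the $i$th from its time $t$ to the integer time $\lceil St\rceil+i$. Let $T=\lceil St_*\rceil+\lceil n^C\rceil+1$. This is a single-sensor design with $\mathcal O_T=\emptyset$. In model (1), the corresponding joint covariance $\boldsymbol\Gamma'$ differs from $S\boldsymbol\Gamma$ by at most $n^C$ in each entry, with $C$ independent of $S$. If $S$ is a sufficiently large power of $n$, then

$$
(1-n^{-4})S\boldsymbol\Gamma\preceq\boldsymbol\Gamma'\preceq(1+n^{-4})S\boldsymbol\Gamma .
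$$

Schur complements are monotone and homogeneous, so the conditional covariances satisfy the same inequalities.

For the last statement, any product of at most $T$ of the $\mathbf H_t$ is within $2/(nT)$ of $\mathbf I$. Since $\|\mathbf Q\|_2\le n$, each entry of $\boldsymbol\Gamma'$ changes by only $O(1)$. ∎

### Proof of Theorem 1

Take $m=1$, and give paired cells the same label. The marked locations do not depend on the labels, and $\mathbf A\mathbf A^\top$ is the block matrix in the theorem. The design has $O(N^2)$ observations, $t_*\le n^C$, and its distinct times differ by at least one. Propositions 1(c) and 2 give the claim with $\sigma^2=8^KS$. ∎

### Proof of Theorem 2

**A volume bound.** Let $\Phi:[0,1]^J\to\mathbb R^J$ be a polynomial map of degree at most $r$. We claim that

$$
\operatorname{vol}\Phi([0,1]^J)\ge(17r^3)^{-J}\,|\det D\Phi(\mathbf 0)|. \tag{S12}
$$

The polynomial $f=\det D\Phi$ has degree at most $rJ$. Expand it in products of orthonormal Legendre polynomials on $[0,1]$. There are at most $\binom{rJ+J}{J}\le(e(r+1))^J$ such products. The square of the product with degrees $j_1,\dots,j_J$ is at most $\prod_i(2j_i+1)\le(2r+1)^J$. Therefore

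$$
\|f\|_\infty^2\le(17r^2)^J\|f\|_{L^2}^2\le(17r^2)^J\|f\|_\infty\|f\|_{L^1}.
$$

By Bézout's theorem, a point has at most $r^J$ preimages at which $f\ne0$. The area formula then gives $\|f\|_{L^1}\le r^J\operatorname{vol}\Phi([0,1]^J)$, which proves (S12).

**A family of designs.** Use the construction with $\epsilon=1/15$, so that $N\ge n/\log^Cn$. Let $m$ be the smallest power of two with $Nm/4>M+1$. In the stated range of $M$, we have $m\le N$ and $m\le8(M+1)/N$. Put

$$
\mathbf B=\operatorname{Cov}(\boldsymbol\xi,\boldsymbol\zeta\mid\mathbf y),\qquad\mathbf G=\operatorname{Cov}(\boldsymbol\zeta\mid\mathbf y).
$$

Give each linked pair $e$ a parameter $\lambda_e\in[0,1]$, and let $\theta_e=\lambda_e/(2+\lambda_e)$. If $\lambda_e>0$, add an observation of the probe at time $t_j+\theta_e$ in every slot $j$ shared by $e$.

The probe is already observed at $t_j$, so the new observation reveals $\theta_e\zeta_j$ plus a Brownian-bridge variable of variance $\theta_e(1-\theta_e)$. The bridge variables are independent of each other and of $(\boldsymbol\xi,\boldsymbol\zeta,\mathbf y)$, because the latter involve no time in any interval $(t_j,t_j+1)$. We thus observe $\zeta_j$ with independent noise of precision $\lambda_e/2$. If $\boldsymbol\Lambda$ is the diagonal matrix of these precisions, the conditional covariance of $\boldsymbol\xi$ becomes

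$$
\mathbf P(\boldsymbol\lambda)=\mathbf P(\mathbf 0)-\mathbf B(\mathbf I+\boldsymbol\Lambda\mathbf G)^{-1}\boldsymbol\Lambda\mathbf B^\top. \tag{S13}
$$

Here $\|\boldsymbol\Lambda\mathbf G\|_2\le1/2$ and $\|\mathbf B\|_2\le2$. Truncating the Neumann series gives a matrix polynomial $\widetilde{\mathbf P}$ of degree $r=O(\log n)$. It has the same derivative as $\mathbf P$ at $\mathbf 0$, and $\|\widetilde{\mathbf P}-\mathbf P\|_F\le n^{-3}$ for all $\boldsymbol\lambda$.

**A large Jacobian minor.** Let $\mathbf A_e$ and $\mathbf B_e$ consist of the columns for the slots shared by $e$. The derivative of $\mathbf P$ with respect to $\lambda_e$ at $\mathbf 0$ is $-\frac12\mathbf B_e\mathbf B_e^\top$. By Proposition 1(c),

$$
\sum_e\|\mathbf B_e-\mathbf A_e\|_F^2\le2N/900 .
$$

Hence there is a set $E$ of at least $Nm/2$ linked pairs with $\|\mathbf B_e-\mathbf A_e\|_F\le1/(15\sqrt m)$. Since $\|\mathbf A_e\|_F^2=2/m$, these pairs satisfy

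$$
m\|\mathbf B_e\mathbf B_e^\top-\mathbf A_e\mathbf A_e^\top\|_F\le1/4 .
$$

Identify each linked pair with the corresponding matrix position. The matrix $m\mathbf A_e\mathbf A_e^\top$ equals one at $e$ and zero at all other linked pairs. The $E\times E$ matrix $\mathbf Z$ with $Z_{e'e}=m(\mathbf B_e\mathbf B_e^\top)_{e'}$ therefore satisfies $\|\mathbf Z-\mathbf I\|_F^2\le|E|/16$. By Mirsky's theorem, at most $|E|/4$ of its singular values are below $1/2$.

Let $J=\lceil|E|/2\rceil\ge Nm/4$. The sum of the squared $J\times J$ minors of $\mathbf Z$ is the $J$th elementary symmetric function of its squared singular values, so it is at least $4^{-J}$. There are at most $4^{|E|}\le16^J$ such minors. One of them thus has absolute value at least $8^{-J}$.

**Many separated covariances.** Let $\Phi$ map the $J$ parameters indexed by the columns of this minor to the $J$ entries of $\widetilde{\mathbf P}$ indexed by its rows, with the other parameters set to zero. Then $|\det D\Phi(\mathbf 0)|\ge(16m)^{-J}$. By (S12), the image of $\Phi$ has volume at least $(272mr^3)^{-J}$.

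A ball of radius $\varrho$ in $\mathbb R^J$ has volume at most $(5\varrho/\sqrt J)^J$. For $\varrho=\sqrt J/(2720mr^3)$, a maximal $\varrho$-separated subset of the image therefore has at least $2^J$ points. Note that $\varrho\ge c/\log^3n$.

Choose a preimage of each point, and round each $\theta_e$ down to a multiple of $n^{-4}$. By (S13), this changes $\mathbf P$ by $O(n^{-3})$ in Frobenius norm. Applying Proposition 2 causes a change of the same order. We obtain at least $2^J>2^{M+1}$ single-sensor designs, with a common horizon that does not depend on $M$. Their filtering covariances at the marked locations, divided by $8^KS$, have norm at most $3$, and any two of them satisfy

$$
\|\mathbf P-\mathbf P'\|_F^2\ge\frac{\varrho^2}{4}\ge\frac{cN}{m\log^6n}\ge\frac{cN^2}{M\log^6n}. \tag{S14}
$$

**From separation to KL divergence.** Marginalizing to the marked locations and equating the means can only decrease a Gaussian KL divergence, and a common rescaling leaves it unchanged. Let $\bar{\mathbf P}=(\mathbf P+\mathbf P')/2$ and $\mathbf E=\frac12\bar{\mathbf P}^{-1/2}(\mathbf P-\mathbf P')\bar{\mathbf P}^{-1/2}$. For centered Gaussians, $\mathrm{KL}(\mathbf P\|\widehat{\mathbf P})+\mathrm{KL}(\mathbf P'\|\widehat{\mathbf P})$ is minimized at $\widehat{\mathbf P}=\bar{\mathbf P}$, where it equals

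$$
\log\det\bar{\mathbf P}-\tfrac12\log\det(\mathbf P\mathbf P')=-\tfrac12\log\det(\mathbf I-\mathbf E^2)\ge\tfrac1{72}\|\mathbf P-\mathbf P'\|_F^2 .
$$

The sum of the reversed divergences is minimized by averaging the precision matrices. It has the same minimum, because $\mathbf P^{-1}+\mathbf P'^{-1}=\mathbf P^{-1}(\mathbf P+\mathbf P')\mathbf P'^{-1}$.

In each direction, a member of $\mathcal F$ can thus have divergence below $\varrho^2/576$ for at most one of the designs. Since there are more than $2|\mathcal F|$ designs, some design has both divergences at least $\varrho^2/576$ for all members of $\mathcal F$. The theorem follows from (S14). ∎

### Proof of Proposition 3

For (a), the cross-covariance of $\mathbf x_L$ and $\mathbf x_R$ under $\widehat P$ has rank at most $N/2$. Let $\mathbf O$ have $N/2$ orthonormal columns in its null space, and put $\mathbf z_L=\mathbf O^\top\mathbf x_L/\sigma$ and $\mathbf z_R=\mathbf O^\top\mathbf x_R/\sigma$. These vectors are independent under $\widehat P$. Under $P$, Theorem 1 gives

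$$
\operatorname{Cov}(\mathbf z_R)\succeq(1-\epsilon)\mathbf I,\qquad\operatorname{Cov}(\mathbf z_R\mid\mathbf z_L)\preceq\operatorname{Cov}(\mathbf z_R-\mathbf z_L)\preceq2\epsilon\mathbf I .
$$

Among Gaussians with these two blocks independent, the forward divergence is minimized by keeping the diagonal blocks of the covariance. The reverse divergence is minimized by keeping those of the precision. By the Schur determinant formula, both minima equal

$$
\tfrac12\log\det\operatorname{Cov}(\mathbf z_R)-\tfrac12\log\det\operatorname{Cov}(\mathbf z_R\mid\mathbf z_L)\ge\frac N4\log\frac{1-\epsilon}{2\epsilon}\ge\frac N4\log\frac1{3\epsilon}.
$$

The data-processing inequality gives (a).

For (b), predicting each right value by its observed partner, corrected for the means, has total mean squared error at most $N(2\epsilon\sigma^2+\tau^2)\le3\epsilon\sigma^2N$. The exact filter does at least as well. Under $\widehat P$, the gain matrix from the new observations to $\mathbf x_R$ has rank at most $N/2$. On the orthogonal complement of its range, the prediction ignores the new data, so its total mean squared error is at least $(1-\epsilon)\sigma^2N/2$. The ratio of the two errors is at least $(1-\epsilon)/(6\epsilon)\ge1/(7\epsilon)$.

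For (c), column $i$ contributes to the off-diagonal block of $\mathbf U\mathbf U^\top$ only if location $i$ is within $\rho r_i$ of the hyperplane. The locations with $r_i\in[r,2r)$ are at least $r$ apart, so at most $C\rho r^{1-d}$ of them qualify. Summing over the $O(\log n)$ dyadic scales $r\ge h$, and adding one for the first location, gives the bound. ∎

### Proof of Proposition 4

Let $\mathbf T$ be the inverse of $[\min(t,t')]_{t,t'\le T}$. Its eigenvalues lie in $[T^{-2},4]$. The joint posterior precision of $\mathbf x_{1:T}$ is $\mathbf T\otimes\mathbf Q^{-1}+\mathbf I\otimes\mathbf D^{-1}$. Diagonalizing $\mathbf T$ gives

$$
\boldsymbol\Sigma_T=\int(\lambda\mathbf Q^{-1}+\mathbf D^{-1})^{-1}\,d\omega(\lambda),
$$

where $\omega$ is the spectral measure of $\mathbf T$ at the last coordinate.

Split its support into $O(\log T)$ intervals $[a,2a)$. By Carathéodory's theorem, on each interval we can replace $\omega$ by a positive measure with at most $r$ atoms and the same moments of order less than $r$. For every $z\ge0$, the Taylor polynomial of $\lambda\mapsto1/(\lambda+z)$ at $3a/2$ of degree $r-1$ has relative error at most $3^{-r}$ on the interval. The two integrals of this function therefore agree up to a factor $(1+3^{-r})/(1-3^{-r})$, uniformly in $z$. Diagonalizing $\mathbf Q^{1/2}\mathbf D^{-1}\mathbf Q^{1/2}$ and taking $r=O(\log(1/\epsilon))$ gives the claim. ∎
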